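\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Bin}{Bin}
\renewcommand{\hat}{\widehat}

\title{Optimal Error Bounds for Functional Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study functional bandits, where $K$ arms are ranked by an arbitrary functional of their reward distributions. Suppose that an estimate from $n$ rewards is off by half the smallest gap with probability at most $q$. The error bound of Tran-Thanh and Yu is linear in $q$. We show that, for every $K$, $n$ and $m$, a bound of order $q^m$ is attainable if and only if the budget is at least $m(nK+1)-1$. With a slightly larger budget we also remove the number of arms from the prefactor, and we bound the expected regret by a constant times the estimation error of a single arm. We apply these results to risk measures and to entropy.
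\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner spends $T$ pulls on $K$ arms, sees an independent reward at each pull, and then recommends one arm. Most of the theory ranks the arms by their means. In finance or in language modelling one would often prefer a risk measure or an entropy, and the available estimators of such quantities may be biased and have slowly decaying tails.

Tran-Thanh and Yu~\cite{TY} treat all of these cases together. They assume only that an estimate from $n$ rewards errs by $x$ or more, in a given direction, with probability at most $Q(n,x)$. Their main theorem bounds the probability $e_r(T)$ that their Batch Elimination algorithm recommends a suboptimal arm by
\begin{equation}\label{eq:old}
2(H-K+1)\,Q\Big(\frac{T-H}{H},\frac d2\Big).
\end{equation}
Here $d$ is the smallest gap, and the budget is cut into $H$ blocks of equal length.\footnote{As printed, \eqref{eq:old} cannot hold for all schedules. A single round has $H=K$ and is uniform sampling, whose error on Gaussian arms with equal gaps tends to one as $K\to\infty$ with $T/K$ and $d$ fixed. We compare with \eqref{eq:old} only for schedules with $H\ge 2K-2$, and our proofs do not use it.} The bound is linear in $Q$, and it gets worse as $H$ grows.

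We ask for the strongest bound of this kind that the assumption supports. Write $q=Q(n,d/2)$. Uniform sampling has error of order $q$ with $nK$ pulls, and taking medians gives order $q^m$ with $(2m-1)nK$ pulls. We prove that the exact price of the $m$-th power is
\[
mnK+(m-1)\quad\text{pulls},
\]
that is, $m$ rounds of uniform sampling and $m-1$ single pulls. With one pull fewer, no policy attains this power, even if it knows the functional and $Q$.

Our other contributions are as follows. With the same $H$ blocks as in \eqref{eq:old}, we obtain
\begin{equation}\label{eq:new}
e_r(T)\le \frac{7mK}{H-mK+1}\Big(10\,Q\Big(\Big\lfloor\frac TH\Big\rfloor,\frac d2\Big)\Big)^{m},
\qquad m=\Big\lfloor\frac{H+1}{K+1}\Big\rfloor .
\end{equation}
In a bound valid for all $T\ge H$, this integer power cannot be raised. For policies that do not know $Q$, the prefactor is optimal up to $e^{O(m)}$. We also find the sharp error exponent when $q<1/2$ is fixed and $K$ is large, and we give regret bounds that involve no gap. The last sections treat specific functionals and list open questions.

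\section{Related work}

For means, the standard fixed-budget methods are Successive Rejects~\cite{ABM} and Sequential Halving~\cite{KKS}; see \cite{CL,BGS,Gol} for lower bounds. Median Elimination~\cite{EMM} avoids a union bound over the arms, and \cite{HKS} gives the leading constant for many arms. Zhao et al.~\cite{ZSSJ} bound the whole distribution of the regret for sub-Gaussian rewards. Particular risk measures are treated in \cite{KNJ,PJK,ZO}, through concentration inequalities specific to each; see the survey \cite{TPJ}. The reduction of \cite{Bal} applies to general problems, but it needs a fixed-confidence algorithm as input and loses logarithmic factors.

For an arbitrary estimator, the best bounds we know of come from general amplification tools. One is the median of independent repetitions~\cite{JVV}. Another is the method of \cite{RGL}, which finds a maximum with $mK-1$ comparisons when fewer than $m$ of them are wrong; with fresh estimates it uses $2n(mK-1)$ pulls. For large $m$ and $K$, both need about twice the optimal budget. The noisy tournaments of \cite{FRPU} remove the union bound, at the cost of a further constant factor in the budget.

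We borrow several ideas. Our splicing step adapts the elementary induction for the two-colour case of the theorem of Alon, Frankl and Lov\'asz~\cite{AFL} on monochromatic matchings. Cancelling conflicting votes recalls the majority algorithm of \cite{BM}. Our Leader Rule is an order-statistic version of the greedy rules of \cite{CK,LFH}, and its analysis follows the boundary-crossing argument of Li, Fan and Hong~\cite{LFH}. Recommending an arm at random in proportion to its plays is studied in \cite{BMS}.

\section{The Functional Bandit Model}

There are $K\ge2$ arms. Arm $i$ yields rewards with an unknown distribution $F_i$, and all rewards are independent. Its value is $G_i=G(F_i)$ for a functional $G$. Let $i^*$ be an arm of largest value, and put
\[
\gamma_i=G_{i^*}-G_i,\qquad d=\min_{i\ne i^*}\gamma_i .
\]
A policy, possibly randomised, makes at most $T$ pulls and recommends an arm $J$. Its recommendation error is $e_r(T)=\P(J\ne i^*)$ and its regret is $r(T)=\E\gamma_J$. Statements about $e_r(T)$ assume $d>0$.

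We are given an estimator, that is, a measurable function of a list of rewards. A \emph{block} consists of $n$ new pulls of one arm, and $\hat G_i(n)$ denotes the estimate from a block of arm $i$. The algorithms below only compare estimates. Neither $Q$ nor $d$ is among their inputs, and they break ties in favour of the arm with the smallest label.

\subsection{The Splice Elimination Algorithm}

Let $M=nK$. A \emph{sheet} is a list of $M$ rewards in which positions $(i-1)n+1,\dots,in$ belong to arm $i$. Its \emph{winner} is the arm whose $n$ rewards give the largest estimate.

\begin{algorithm}[ht]
\caption{Splice Elimination}\label{alg:splice}
\begin{algorithmic}[1]
\STATE \textbf{Inputs}: $n$, $m$.
\STATE Draw a list of $m$ sheets.
\WHILE{the sheets do not all have the same winner}
\STATE take the first two neighbouring sheets $x,y$ with different winners,
\STATE for $0\le j\le M$, let $z^j=(y_1,\dots,y_j,x_{j+1},\dots,x_M)$,
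\STATE find the least $j$ such that $z^{j-1}$ and $z^j$ have different winners,
\STATE pull the arm of position $j$ once, and call the reward $w$,
\STATE replace $x,y$ by the single sheet $(x_1,\dots,x_{j-1},w,y_{j+1},\dots,y_M)$.
\ENDWHILE
\STATE \textbf{Output}: the common winner.
\end{algorithmic}
\end{algorithm}

The index $j$ in Algorithm~\ref{alg:splice} exists because $z^0=x$ and $z^M=y$. Two sheets that disagree prove that a mistake has occurred. The splice confines this proof to $M+1$ of their $2M$ rewards and reuses the other $M-1$. Each splice shortens the list by one, so the algorithm makes at most $mM+m-1$ pulls.

\subsection{The Rank Elimination Algorithm}

Our second algorithm works with whole blocks and has a much smaller prefactor. It uses the following subroutine.

\medskip\noindent\textbf{Leader Rule.} The inputs are a set $S$ of arms, integers $a_i\ge1$ for $i\in S$, and a number $B$ of selections. Start by drawing $a_i$ blocks of each arm $i\in S$. When arm $i$ has $N$ estimates, its \emph{index} is the $\lceil (N+a_i)/2\rceil$-th smallest of them. Then, $B$ times, select the arm with the largest index and, except the last time, draw one more block of it. This takes $\sum_i a_i+B-1$ blocks.

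\begin{algorithm}[ht]
\caption{Rank Elimination}\label{alg:rank}
\begin{algorithmic}[1]
\STATE \textbf{Inputs}: $n$, $m$, and either the short finish (with $k=1$) or the long finish (with integers $1\le k<K$ and $b\ge1$).
\STATE Draw $m$ blocks of each arm. Let $Y_{i,r}$ be the $r$-th largest estimate of arm $i$.
\STATE For $r=1,\dots,m$, give a token to each of the $k$ arms with the largest $Y_{i,r}$.
\IF{the finish is short}
\STATE identify each token with its rank $r$, and let $E_r=\max_iY_{i,r}$,
\WHILE{the remaining tokens have more than one owner}
\STATE let $u$ be the least remaining token, and $v$ the least with another owner,
\STATE draw a block of the owner of $u$,
\STATE delete $v$ if the new estimate is at least $E_v$, and delete $u$ otherwise.
\ENDWHILE
\STATE \textbf{Output}: the remaining owner.
\ELSE
\STATE let $w_i$ be the number of tokens of arm $i$,
\STATE run the Leader Rule afresh on $\{i:w_i\ge1\}$, with $a_i=2w_i$ and $B=4b-3$.
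\STATE \textbf{Output}: the arm selected most often.
\ENDIF
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:rank} uses at most $mK+m-1$ blocks with the short finish, and at most $mK+2km+4b$ blocks with the long finish.

\section{Performance Analysis}

Our only assumption is that of \cite{TY}.

\begin{definition}[Q-efficient estimator]
Let $Q(n,x)$ be nonincreasing in both arguments. The estimator is \emph{Q-efficient} if, for every arm $i$, every $n\ge1$ and every $x>0$,
\[
\P(\hat G_i(n)-G_i\ge x)\le Q(n,x)\quad\text{and}\quad \P(G_i-\hat G_i(n)\ge x)\le Q(n,x).
\]
\end{definition}

Unless stated otherwise, $q=Q(n,d/2)$ and $t=G_{i^*}-d/2$. An estimate is \emph{high} if it exceeds $t$, and \emph{low} otherwise. It is \emph{misleading} if it is a low estimate of $i^*$ or a high estimate of another arm. Given the past, a new block is misleading with probability at most $q$.

We need four lemmas, which are proved in the appendix. The first concerns Splice Elimination.

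\begin{lemma}[Splicing]\label{lem:splice}
If a newly drawn sheet has a suboptimal winner with probability $p$, then Splice Elimination errs with probability at most $(8nK)^{m-1}p^m$.
\end{lemma}

The other three concern Rank Elimination and its subroutine.

\begin{lemma}[Short finish]\label{lem:short}
Rank Elimination with the short finish errs with probability at most $(K-1)\binom{3m-1}{m}q^m$.
\end{lemma}

\begin{lemma}[Poor leaders]\label{lem:leader}
Let $t$ be any real number and let $q_0,q_1<1/2$. Suppose that $i^*\in S$ and $\P(\hat G_{i^*}(n)\le t)\le q_1$. Let $D\subseteq S$ consist of arms with $\P(\hat G_j(n)>t)\le q_0$, and let $L\ge\sum_{j\in D}a_j$ be an integer. There is an integer random variable $h\ge0$ with
\[
\E h\le\frac{Lq_0}{1-2q_0},\qquad \P(h\ge b)\le\P\big(\Bin(L+2b,q_0)\ge b\big)\quad(b=1,2,\dots),
\]
such that, outside an event of probability at most $(q_1/(1-q_1))^{a_{i^*}}$, the Leader Rule selects arms of $D$ at most $2h$ times in total.
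\end{lemma}

\begin{lemma}[Long finish]\label{lem:long}
Let $0<q<1/2$ and $\theta=q/(1-q)$. Rank Elimination with the long finish errs with probability at most
\[
\min\Big\{\frac Kk(4q)^m,\ \binom Kk\theta^m\big(1-q+q\theta^{-2/k}\big)^{km}\Big\}+\P\big(\Bin(2km+2b,q)\ge b\big).
\]
\end{lemma}

We can now state the main result and its converse.

\begin{theorem}[Main result]\label{thm:main}
Let the estimator be Q-efficient, let $n,m\ge1$ be integers, and let $q=Q(n,d/2)$.
\begin{enumerate}
\item[(a)] If $T\ge m(nK+1)-1$, then Splice Elimination satisfies
\[
e_r(T)\le(8nK)^{m-1}(Kq)^m .
\]
\item[(b)] Let $s$ be an integer with $m-1\le s\le K+m-1$, and let $T\ge n(mK+s)$. Run Rank Elimination with the short finish if $s<6m$, and otherwise with the long finish, $k=\lfloor s/(6m)\rfloor$ and $b=km$. Then
\[
e_r(T)\le\frac{7mK}{s+1}\,(10q)^m .
\]
\end{enumerate}
\end{theorem}

Every integer $H\ge K$ can be written in exactly one way as $mK+s$ with $s$ in the above range. Taking $n=\lfloor T/H\rfloor$ in part (b) therefore gives \eqref{eq:new}.

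\begin{theorem}[Optimality]\label{thm:lower}
There is a functional with the following properties, for all $K\ge2$ and $n,m\ge1$.
\begin{enumerate}
\item[(a)] Let $T<m(nK+1)-1$ and $0<q<2^{-n}$. There are an estimator and a function $Q$ such that every policy, even one that knows $Q$, has an instance on which the estimator is Q-efficient, $Q(n,d/2)=q$, and
\[
e_r(T)\ge c\,q^{\,m-1/n},\qquad c=\frac{3^{-T}n^{1-m}}{K+1}.
\]
Hence no bound $e_r(T)\le Aq^m$ with $A$ independent of $q$ is possible.
\item[(b)] Let $n=1$ and $T=mK+s$ with $s\ge m-1$. There is an estimator such that, if one policy satisfies $e_r(T)\le A\,Q(1,d/2)^m$ for all $Q$ and all instances on which the estimator is Q-efficient, then
\[
A\ge\max\Big\{\frac{K}{8(s+1)},\ 2^{m-1}\Big\}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:lower} is proved in the appendix. Theorem~\ref{thm:main} also tells us how many pulls give a prescribed confidence.

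\begin{corollary}[Sample complexity]\label{cor:sample}
Let $0<\delta<1$ and $m=\lceil\log_2(4/\delta)\rceil$. If $Q(n,d/2)\le1/40$ and $T\ge n(m+1)(K+1)$, then Rank Elimination achieves $e_r(T)\le\delta$.
\end{corollary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) A sheet has a suboptimal winner only if one of its $K$ estimates is misleading. Apply Lemma~\ref{lem:splice} with $p\le Kq$.

(b) Since $s\le mK$, the claim is trivial for $q>1/10$. The case $q=0$ follows by enlarging $Q$ and taking a limit. So let $0<q\le1/10$. If $s<6m$, the claim follows from Lemma~\ref{lem:short}, because $\binom{3m-1}{m}\le(27/4)^m$ and $s+1\le6m$.

Now let $s\ge6m$. Then $1\le k\le K/6$, and the finish uses at most $6km\le s$ blocks. We have
\[
\P(\Bin(4km,q)\ge km)\le\binom{4km}{km}q^{km}\le\Big(\frac{256q}{27}\Big)^{km}\le(10q)^m .
\]
By Lemma~\ref{lem:long},
\[
e_r(T)\le\frac Kk(4q)^m+(10q)^m\le\Big(\frac25+\frac16\Big)\frac Kk(10q)^m .
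\]
Finally, $s+1\le6m(k+1)\le12mk$ and $12(2/5+1/6)<7$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Part (b) with $s=K+m-1$ gives $e_r(T)\le7m4^{-m}\le4\cdot2^{-m}\le\delta$.
\end{proof}

The regret bounds of \cite{TY} are multiples of \eqref{eq:old}, so they become vacuous as $d\to0$. The Leader Rule gives bounds that need no gap.

\begin{corollary}[PAC regret bound]\label{cor:pac}
Let $T\ge H\ge2K-2$ and $n=\lfloor T/H\rfloor$. Run the Leader Rule on all arms with $a_i=1$ and $B=H-K+1$, and recommend the arm chosen at a uniformly random one of the $B$ selections. Then, for every $\eps>0$,
\[
\P(\gamma_J\ge\eps)\le5\,Q(n,\eps/2).
\]
\end{corollary}

\begin{corollary}[Regret bound]\label{cor:regret}
Let $R(n)=\max_i\E|\hat G_i(n)-G_i|$. For $T\ge6K$, there is a policy that only compares estimates and satisfies, for every functional and estimator,
\[
r(T)\le16\,R\big(\lfloor T/(6K)\rfloor\big).
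\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:pac}]
Put $q=Q(n,\eps/2)$; we may assume $q\le1/5$. Apply Lemma~\ref{lem:leader} with $t=G_{i^*}-\eps/2$, $D=\{j:\gamma_j\ge\eps\}$ and $L=K-1\le B$. This gives
\[
\P(J\in D)\le\frac q{1-q}+\frac{2\E h}{B}\le\frac q{1-q}+\frac{2q}{1-2q}\le5q .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Let $n=\lfloor T/(6K)\rfloor$ and $R=R(n)$. Use the policy of Corollary~\ref{cor:pac} with $H=2K$, replacing each estimate by the median of the estimates from three blocks of length $n$. By Markov's inequality, this median errs by $x$ or more with probability at most $3(R/x)^2$. Hence
\[
r(T)\le\int_0^\infty\min\{1,60R^2/\eps^2\}\,\mathrm d\eps=2\sqrt{60}\,R\le16R .\qedhere
\]
\end{proof}

Two refinements are available when there are many arms. First, the accuracy $d/2$ can be replaced by almost $d$.

\begin{corollary}[Uneven split of the gap]\label{cor:uneven}
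Let $x,y>0$ satisfy $x+y\le d$, and suppose that $q_1=Q(n,x)$ and $q_0=Q(n,y)$ are below $1/2$. Let $T\ge n(mK+4b)$. Run the Leader Rule on all arms with $a_i=m$ and $B=4b-3$, and recommend the arm selected most often. Then
\[
e_r(T)\le\Big(\frac{q_1}{1-q_1}\Big)^m+\binom{mK+2b}{b}q_0^{\,b}.
\]
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:leader} with $t=G_{i^*}-x$, $L=mK$, and $D$ the set of suboptimal arms. If $h\le b-1$ and the exceptional event does not occur, then $i^*$ receives at least $2b-1$ of the $4b-3$ selections.
\end{proof}

Second, Rank Elimination remains optimal when $q$ is not small. The proof is in the appendix.

\begin{theorem}[Noisy estimators]\label{thm:noisy}
Fix $0<q<1/2$ and $0<\eta<1$, and let $\kappa=(1-2q)\log\frac{1-q}{q}$. Let $K$ be large enough in terms of $q$ and $\eta$. Run Rank Elimination with the long finish, a fixed $n$, $k=\lfloor K^{1/3}\rfloor$, $m=\lfloor T/(n(K+6k^2))\rfloor$ and $b=k^2m$. For all large $T$, whenever $Q(n,d/2)\le q$,
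\[
e_r(T)\le\exp\Big\{-(1-\eta)\frac{\kappa T}{nK}\Big\}.
\]
For $n=1$, no policy has this guarantee with $1+\eta$ in place of $1-\eta$.
\end{theorem}

We close this section by comparing these results with \eqref{eq:old} on the two schedules named in \cite{TY}. The halving schedule has $H=2K-2$ when $K$ is a power of two. Its prefactor $2(K-1)$ becomes $5$, by Corollary~\ref{cor:pac} with $\eps=d$. The schedule that rejects one arm per round has $H=K(K+1)/2-1$. For even $K$, its bound $K(K-1)Q$ becomes $(K-1)(27Q/4)^{K/2}$, by Lemma~\ref{lem:short}.

Suppose next that $Q(n,z)=e^{-\beta nz^2}$ for $z\le d$. With halving, the exponent of \eqref{eq:old} is $\beta d^2/(8K)$ per pull. In Corollary~\ref{cor:uneven}, take $m=1$, $b=\lceil K^{2/3}\rceil$, $n=\lfloor T/(K+4b)\rfloor$, $y=d/(1+\sqrt b)$ and $x=y\sqrt b$. Then $q_0^b=q_1$, and
\begin{equation}\label{eq:exp}
\liminf_{T\to\infty}\frac1T\log\frac1{e_r(T)}\ge\big(1-O(K^{-1/3})\big)\frac{\beta d^2}{K}.
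\end{equation}
Like \eqref{eq:old}, our bounds on $e_r(T)$ depend on the gaps only through $d$, and our optimality claims refer to this setting. When the gaps differ widely, the bounds of \cite{ABM,KKS} for means can be smaller.

\section{Risk Functionals}

Suppose that $R(n)\le\rho/\sqrt n$ for $n\ge2$. Markov's inequality then gives $Q(n,x)=\rho/(x\sqrt n)$ for such $n$. By Corollaries~\ref{cor:regret} and~\ref{cor:sample},
\begin{equation}\label{eq:root}
r(T)=O\big(\rho\sqrt{K/T}\big)\ \text{ for }T\ge12K,
\end{equation}
and $O(K(1+\rho^2/d^2)\log(2/\delta))$ pulls suffice for $e_r(T)\le\delta$. The second statement needs a bound on $\rho/d$ to choose $n$, whereas \eqref{eq:root} needs no tuning.

\subsection{Mean-Variance}

Let $G_i=-\mu_i+\lambda\sigma_i^2$, where $\mu_i$ and $\sigma_i^2$ are the mean and the variance of arm $i$. Rewards are bounded in \cite{TY}; we assume only that their fourth central moments are at most $v^4$. The sample mean has variance at most $v^2/n$, and the unbiased sample variance has variance at most $2v^4/n$. Both statements above therefore hold with $\rho=v+\sqrt2|\lambda|v^2$.

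\subsection{Value-at-Risk}

Let $G_i$ be minus the $\lambda$-quantile of $F_i$, estimated by minus the $\lceil\lambda n\rceil$-th order statistic. Suppose that each $F_i$ has density at least $f$ within distance $d$ of this quantile. Hoeffding's inequality, applied to the number of rewards below the quantile shifted by $\pm x$, gives $Q(n,x)=\exp(-2nf^2\min\{x,d\}^2)$. Thus \eqref{eq:exp} holds with $\beta=2f^2$.

\subsection{Average Value-at-Risk}

Let $G(F)=-\lambda^{-1}\int_0^\lambda F^{-1}(u)\,\mathrm du$, estimated by $G(\hat F)$ for the empirical distribution function $\hat F$. Again let the fourth central moments be at most $v^4$. Since $\int_0^1|\hat F^{-1}-F^{-1}|=\int_{\mathbb R}|\hat F-F|$, we have
\[
\E|G(\hat F)-G(F)|\le\frac1{\lambda\sqrt n}\int_{\mathbb R}\sqrt{F(1-F)}
\le\frac1{\lambda\sqrt n}\int_{\mathbb R}\min\Big\{\frac12,\frac{v^2}{u^2}\Big\}\mathrm du\le\frac{3v}{\lambda\sqrt n}.
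\]
So we may take $\rho=3v/\lambda$, without assuming densities or bounded rewards.

\section{Information Theoretic Functionals}

Let $G$ be the Shannon entropy on an alphabet of $V\ge2$ symbols. Wu and Yang~\cite{WY} show that, for an absolute constant $C$ and all $n\ge CV/\log V$, some estimator has mean squared error at most
\[
C\Big(\frac{V^2}{n^2\log^2V}+\frac{\log^2V}{n}\Big)
\]
under every distribution. Corollary~\ref{cor:regret} requires neither a tail bound nor a separate bound on the bias, so it applies directly.

\begin{corollary}[Entropy]
There is an absolute constant $C'$ such that, for $T\ge C'KV/\log V$, one can achieve
\[
r(T)\le C'\Big(\frac{KV}{T\log V}+\sqrt{\frac KT}\,\log V\Big).
\]
\end{corollary}

\section{Conclusions}

We determined the exact budget, $m(nK+1)-1$, at which the recommendation error can be bounded by a multiple of $Q(n,d/2)^m$. We also showed how spare blocks remove the number of arms from the prefactor, and we bounded the regret by the estimation error of one arm.

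Some questions remain. We do not know the best prefactor in Theorem~\ref{thm:main}(a) when $n>1$, nor the best base in place of $10$ in part (b). It would also be interesting to find the exact budget for non-integer powers, and for bounds that use all the gaps.

\appendix
\section{Appendix: Proofs}

We think of the rewards as drawn in advance and stored in a table, with one row per arm.

\begin{proof}[Proof of Lemma~\ref{lem:splice}]
Call a sheet wrong if its winner is not $i^*$. A splice discards the rewards $y_1,\dots,y_j,x_j,\dots,x_M$. Both $z^{j-1}$ and $z^j$ are made of these rewards. Their winners differ, so at least one of them is wrong. Suppose that the algorithm errs after $r\le m-1$ splices. The $m-r$ remaining sheets are then wrong too. Altogether we have $m$ wrong sheets, no two of which share a table entry.

We count the ways in which these sheets can be located in the table. Let the $l$-th splice join places $u_l$ and $u_l+1$ of the list. Then $1\le u_l\le m-l$. Also $u_{l+1}\ge u_l-1$, because the first $u_l-1$ sheets agree and are left unchanged. Thus $(u_l+l)_{l\le r}$ is a nondecreasing sequence in $\{2,\dots,m\}$ of length at most $m-1$. There are $\binom{2m-2}{m-1}\le4^{m-1}$ such sequences. For each splice there are also $M$ choices of $j$, and two choices between $z^{j-1}$ and $z^j$.

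These choices determine the table entries in every position of all $m$ sheets. So there are at most $(8M)^{m-1}$ deterministic patterns. For a fixed pattern, the $m$ sheets are independent and each has the law of a newly drawn sheet. They are all wrong with probability $p^m$, and a union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Let $c_i$ be the number of high estimates among the first $m$ of arm $i$, so that $Y_{i,r}>t$ exactly when $r\le c_i$. Put $c=\max_{j\ne i^*}c_j$ and $I=\{r:c<r\le c_{i^*}\}$. Let $Z$ be the number of misleading blocks in the finish.

Suppose that $I$ is nonempty. Every token $r\in I$ is owned by $i^*$ and has $E_r>t$, while every token $r>c_{i^*}$ has $E_r\le t$. We claim that a token of $I$ can be deleted only by a misleading block.
\begin{itemize}
\item If $v\in I$ is deleted, then the owner of $u$ is suboptimal, and its new estimate is at least $E_v>t$.
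\item If $u\in I$ is deleted, then $v>u$ and $v\notin I$, so $v>c_{i^*}$. The new estimate belongs to $i^*$ and is below $E_v\le t$.
\end{itemize}
The algorithm is correct if a token of $I$ survives. So an error implies $Z\ge c_{i^*}-c$, and this also holds trivially when $I$ is empty. Equivalently, for some $j\ne i^*$,
\[
(m-c_{i^*})+c_j+Z\ge m .
\]
For a fixed $j$, the left side counts the misleading blocks among at most $3m-1$ blocks. Each is misleading with conditional probability at most $q$. Hence the event has probability at most $\binom{3m-1}{m}q^m$, and we sum over $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leader}]
Let $W_i(N)$ be the number of estimates above $t$ minus the number at most $t$, among the first $N$ estimates of arm $i$. The index of arm $i$ is at most $t$ exactly when $W_i(N)\le-a_i$. By the gambler's ruin formula, $W_{i^*}$ ever reaches $-a_{i^*}$ with probability at most $(q_1/(1-q_1))^{a_{i^*}}$.

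Outside this event, every selected arm has index above $t$. For $j\in D$, let $\tau_j$ be the first time that $W_j$ reaches $-a_j$. Arm $j$ starts with $a_j$ blocks and is never selected once it has $\tau_j$ blocks. It is therefore selected at most $\tau_j-a_j$ times.

Couple each $W_j$ below a walk with up-step probability $q_0$, independently over $j\in D$, and concatenate these walks at their hitting times. This shows that $\sum_{j\in D}(\tau_j-a_j)\le\tau-L$, where $\tau$ is the time at which one such walk first reaches $-L$. Let $h=(\tau-L)/2$ be its number of up-steps until then. Since $\E\tau=L/(1-2q_0)$, we get $\E h=Lq_0/(1-2q_0)$. If the first $L+2b$ steps contain fewer than $b$ up-steps, then the walk has already reached $-L$, and $h<b$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:long}]
Condition on the first $mK$ blocks. If $w_{i^*}\ge1$, apply Lemma~\ref{lem:leader} with $D=S\setminus\{i^*\}$ and $L=2km$. When $h<b$ and the exceptional event does not occur, $i^*$ has a strict majority of the $4b-3$ selections. Since $\theta^0=1$ covers the case $w_{i^*}=0$, we obtain
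\[
e_r(T)\le\E\theta^{2w_{i^*}}+\P\big(\Bin(2km+2b,q)\ge b\big).
\]
Define $c_i$ as in the proof of Lemma~\ref{lem:short}, and now let $c$ be the $k$-th largest of the $c_j$ with $j\ne i^*$. For $c<r\le c_{i^*}$, we have $Y_{i^*,r}>t$, and fewer than $k$ other arms have $Y_{j,r}>t$. Hence $w_{i^*}\ge c_{i^*}-c$. Note that $c_{i^*}$ and $c$ are independent.

For the first bound, we use $\theta^{2w_{i^*}}\le\theta^{w_{i^*}}\le\theta^{c_{i^*}}\theta^{-c}$, together with
\begin{align*}
\E\theta^{c_{i^*}}&\le\big(q+(1-q)\theta\big)^m=(2q)^m,\\
\E\theta^{-c}&\le\frac1k\sum_{j\ne i^*}\E\theta^{-c_j}\le\frac Kk\Big(1-q+\frac q\theta\Big)^m\le\frac Kk2^m .
\end{align*}
For the second bound, we use $\theta^{2w_{i^*}}\le\theta^{2c_{i^*}}\theta^{-2c}$, together with
\begin{align*}
\E\theta^{2c_{i^*}}&\le\big(q+(1-q)\theta^2\big)^m=\theta^m,\\
\E\theta^{-2c}&\le\sum_{U}\prod_{j\in U}\E\theta^{-2c_j/k}\le\binom Kk\big(1-q+q\theta^{-2/k}\big)^{km},
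\end{align*}
where $U$ ranges over the sets of $k$ suboptimal arms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathsf B_p$ be the law on $\{-1,1\}$ that gives mass $p$ to $1$. For $p<1/2$, let $\mathsf W_p$ give mass $1-p$ to $3$ and mass $p/3$ to each of $-1,0,1$. Let $\mathsf Z$ be the point mass at $0$, and let $\mathsf U$ be uniform on $\{0,1\}$. Define $G$ on these laws by
\[
\begin{array}{c|cccccc}
F&\mathsf B_p\ (p<\frac12)&\mathsf Z&\mathsf B_{1/2}&\mathsf U&\mathsf B_p\ (p>\frac12)&\mathsf W_p\\\hline
G(F)&-2&-1&0&1&2&3
\end{array}
\]
and arbitrarily elsewhere. Given $n$ rewards, the estimator returns $3$ if one of them equals $3$, and their minimum otherwise. Given more rewards, it uses the first $n$; given fewer, it returns $0$.

Let $0<p<1/2$ and $q=p^n$. An estimation error of $3/2$ or more has probability $q$ under $\mathsf B_p$ and $\mathsf W_p$, and at most $q$ under $\mathsf B_{1-q/n}$. It is impossible under $\mathsf B_0$, $\mathsf B_{1/2}$, $\mathsf B_1$, $\mathsf Z$ and $\mathsf U$. On these laws the estimator is Q-efficient, with $Q(n',x)=q$ if $n'\ge n$ and $x\ge3/2$, and $Q(n',x)=1$ otherwise. Every instance to which we apply an error bound has $d\ge3$, so $Q(n,d/2)=q$.

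\medskip\noindent\emph{Part (a).} Run the policy on the following fixed table. Arm~1 returns $-1$ on its first $m-1$ pulls and $1$ afterwards. Arm~2 always returns $0$, and the other arms always return $-1$. Let $N_i$ be the number of pulls of arm $i$. We cover all outcomes by $K+1$ events, and attach to each an instance on which $J$ is suboptimal.
\begin{itemize}
\item $J\ne1$. Use $(\mathsf B_{1-q/n},\mathsf Z,\mathsf B_0,\dots,\mathsf B_0)$, where arm~1 is best. The observed rewards have probability at least $2^{-T}(q/n)^{m-1}$.
\item For a given $i\ge2$: $J=1$ and $N_i\le mn-1$. Use $(\mathsf B_{1/2},\mathsf Z,\mathsf B_0,\dots,\mathsf B_0)$ with arm $i$ replaced by $\mathsf W_p$, so that arm $i$ is best. The observed rewards have probability at least $3^{-T}p^{mn-1}$.
\item $J=1$ and $N_i\ge mn$ for all $i\ge2$. Since $T\le mnK+m-2$, we have $N_1\le mn+m-2$. So arm~1 has returned $1$ at most $mn-1$ times. Use $(\mathsf B_p,\mathsf U,\mathsf B_0,\dots,\mathsf B_0)$, where arm~2 is best. The observed rewards have probability at least $2^{-T}p^{mn-1}$.
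\end{itemize}
One of these events has probability at least $1/(K+1)$ over the policy's own randomness. Fix any value of that randomness in this event. On the attached instance, the policy repeats the same run, and so errs, with probability at least $3^{-T}n^{1-m}p^{mn-1}$. As $p^{mn-1}=q^{m-1/n}$, part (a) follows.

\medskip\noindent\emph{Part (b).} Here $n=1$ and $p=q$. Choose an arm that is recommended with probability at most $1/2$ when all arms have law $\mathsf B_{1/2}$. Give it the law $\mathsf B_{1-q}$, give the others $\mathsf B_q$, and let $q\uparrow1/2$. By continuity $A2^{-m}\ge1/2$, so $A\ge2^{m-1}$.

Next, on any table with entries $\pm1$, the policy almost surely pulls every arm other than $J$ at least $m$ times. Otherwise, for some such table and some $i$, the event $\{J\ne i,\ N_i<m\}$ has probability $\pi>0$. Giving arm $i$ the law $\mathsf W_q$ and the others $\mathsf B_{1/2}$ would then yield $Aq^m\ge\pi3^{-T}q^{m-1}$, which fails for small $q$.

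Let $\mathcal R$ consist of $J$ and the arms pulled more than $m$ times. On tables with entries $\pm1$, the previous paragraph gives $|\mathcal R|\le s+m+1\le2(s+1)$. Let $\P_0$ denote the law under which all arms are $\mathsf B_q$, and choose $i$ with $\P_0(i\in\mathcal R)\le2(s+1)/K$.

Consider the instance in which arm $i$ is $\mathsf B_1$ and the others are $\mathsf B_q$. Couple it with $\P_0$ conditioned on the first $m$ rewards of arm $i$ being $1$, an event of probability $q^m$. The two runs coincide unless arm $i$ is pulled more than $m$ times. So if the first run recommends $i$, then $i\in\mathcal R$ in the second. Therefore
\[
Aq^m\ge e_r(T)\ge1-\frac{2(s+1)}{Kq^m}.
\]
If $4(s+1)/K<2^{-m}$, choose $q$ with $q^m=4(s+1)/K$ to get $A\ge K/(8(s+1))$. Otherwise $K/(8(s+1))\le2^{m-1}\le A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
By enlarging $Q$, we may assume that $Q(n,d/2)=q$. The algorithm uses at most $m(K+6k^2)$ blocks, which fits the budget, and $6k^2=o(K)$. We apply Lemma~\ref{lem:long}, taking the second term of the minimum. As $k\to\infty$,
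\[
\theta\big(1-q+q\theta^{-2/k}\big)^k\longrightarrow\theta^{1-2q}=e^{-\kappa},
\]
and the factor $\binom Kk$ does not depend on $m$. Once $k/(2k+2)>q$, Hoeffding's inequality bounds the binomial term by
\[
\exp\Big\{-4k(k+1)m\Big(\frac{k}{2k+2}-q\Big)^2\Big\},
\]
which is at most $e^{-\kappa m}$ for large $k$. Taking first $K$ and then $T$ large gives the upper bound.

For the converse, use the functional and the law $\P_0$ from the previous proof, with $n=1$. Let $N=\lfloor T/(K-1)\rfloor$. In every run, some arm other than $J$ is pulled at most $N$ times. So for some $i$, the event $\mathcal E=\{J\ne i,\ N_i\le N\}$ has $\P_0(\mathcal E)\ge1/K$. This event depends on row $i$ only through its first $N$ entries.

Change the law of arm $i$ to $\mathsf B_{1-q}$, which makes it the best arm. The Kullback--Leibler divergence $\mathrm{KL}(\mathsf B_q\|\mathsf B_{1-q})$ equals $\kappa$. By the law of large numbers, the likelihood ratio of those $N$ entries is at least $e^{-(1+\eta/2)\kappa N}$ with $\P_0$-probability tending to one. Hence, for large $T$,
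\[
e_r(T)\ge\frac1{2K}\exp\Big\{-\Big(1+\frac\eta2\Big)\frac{\kappa T}{K-1}\Big\}.
\]
This exceeds $\exp\{-(1+\eta)\kappa T/K\}$ when $K$, and then $T$, are large enough.
\end{proof}

\end{document}
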